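# The Trade-off Between Sensors and Reliability for Small-Distortion Restricted Isometry in Networks with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor network with Bernoulli erasure links that observes a vector in $\mathbb R^N$. The measurements that reach the fusion center must form a restricted isometry of order $s$ and constant $\delta$, except with probability $\epsilon$. Joseph and Varshney gave sufficient network sizes for subGaussian matrices. We find the smallest size over *all* measurement matrices, including its leading constant, for the star, tree and serial-star topologies with fixed link probabilities and a fixed number of sensors per branch. The results hold when $\delta\to0$, $N/s\to\infty$, $s\ge\ln^{13}(N/s)$, the number of sensors is $o(N)$, and $\ln(1/\epsilon)$ is proportional to $s\ln(N/s)$. Up to an explicit critical reliability, no matrix improves on the additive law $s\ln(N/s)+\ln(1/\epsilon)$. Beyond it, a strictly smaller law holds, and our optimal serial-star design uses unequal sensor gains. We also find the optimal number of relays in a tree with order $\delta^{-2}$ sensors per relay, for an explicit range of $\epsilon$.

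## I. Introduction

In compressed data acquisition, each of $m$ sensors computes one linear measurement of a sparse vector in $\mathbb R^N$. The measurement vectors $a_i$ are the rows of a matrix $A\in\mathbb R^{m\times N}$. Some links fail, so the fusion center works with the submatrix $A_{\mathcal T}$, where $\mathcal T$ is a known random set of rows. We use the network models of Joseph and Varshney [1].

**Definition 1 (Erasure network).** A network has $R$ identical branches of $K$ sensors each, so that $m=RK$. Every link works independently with a given probability. A sensor belongs to $\mathcal T$ if all the links between it and the fusion center work.

For a symmetric matrix $M$, let $\|M\|_{(s)}$ be the maximum of $|x^{\mathsf T}Mx|$ over $s$-sparse unit vectors $x$. The restricted isometry constant of a matrix $B$ is $\delta_s(B)=\|B^{\mathsf T}B-I\|_{(s)}$. A small constant, known as the restricted isometry property (RIP), guarantees stable recovery by several standard algorithms [3, Ch. 6].

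**Definition 2 (Optimal size).** The network *fails* if $\mathcal T=\emptyset$ or $\delta_s(|\mathcal T|^{-1/2}A_{\mathcal T})>\delta$. We write $R^*$ for the least $R$ at which some matrix $A$ has failure probability at most $\epsilon$.

Allowing $A$ to be random and independent of the links does not change $R^*$. The scaling is printed as $|\mathcal T|^{-1}$ in [1], but the concentration inequality used there corresponds to $|\mathcal T|^{-1/2}$.

For a star whose links work with probability $p$, it is shown in [1] that a subGaussian matrix suffices when
$$
m\ \ge\ \frac{\frac43 s\ln(eN/s)+\frac{14}{3}s+\frac43\ln(2/\epsilon)}{-\ln\left(1-p+pe^{-C\delta^2}\right)}.\tag{1}
$$
Here $C$ is the concentration constant of the ensemble. The bounds for the other two topologies have the same numerator.

The probability $\epsilon$ in (1) covers both a bad draw of the matrix and a bad erasure pattern. A designer can avoid the first risk by fixing a good matrix, but cannot avoid the second. This leads to the question that we study: *how many sensors does a given reliability cost when the matrix is chosen as well as possible?*

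We answer it in the following regime.

**Assumption 1.** The link probabilities are fixed in $(0,1)$. With $\ell=\ln(N/s)$ and $L=4s\ell/\delta^2$,
$$
\ell\to\infty,\qquad s\ge\ell^{13},\qquad \delta\to0,\qquad L=o(N),\qquad \frac{\ln(1/\epsilon)}{s\ell}\to\rho\in(0,\infty).\tag{2}
$$

The last condition makes the two main terms in the numerator of (1) comparable. The constant $\delta$ may tend to zero arbitrarily slowly.

### A. Related literature

Oversampling as a remedy for erasures was proposed in [2], and [1] gave high-probability guarantees for the three topologies considered here. These results are sufficient conditions.

Without erasures, the standard lower bounds for arbitrary matrices have orders $s/\delta^2$ and $s\ln(eN/s)$ [3, Thm. 6.8, Cor. 10.8]. Further deterministic converses appear in [4]. Lower bounds for the Gaussian ensemble are given in [5], and sharp asymptotics for its sparse eigenvalues in [6], [7]. With erasures, [8] bounds the moments of a random subframe from below, while [9], [10] treat random matrices under worst-case loss of rows. We know of no earlier sharp lower bound on the RIP failure probability of an arbitrary matrix under random erasures.

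Several of our tools are borrowed:

- The achievability proofs use Gallager's fractional-power and expurgation methods [11].
- The converse splits the branches into two groups, in the spirit of the straight-line bound of Shannon, Gallager and Berlekamp [12].
- The sparse vector in the converse is built by a linear-tilt localization process, in the sense of Chen and Eldan [13]. Its unequal coefficients play the role of the power allocation in sparse superposition codes [14].
- The passage to an almost regular submatrix is a standard device in extremal graph theory [15].

### B. Our contributions

All the statements below hold under Assumption 1, and all the lower bounds apply to every matrix.

- *Star topology:* We find the optimal number of sensors for every $\rho$ (Theorem 1). The additive form of (1) is optimal exactly when $\rho\le(1-p)/p$.
- *Tree topology:* For fixed $K$, we find the optimal number of relays for every $\rho$. For $K$ of order $\delta^{-2}$, we find it when $\rho\le(1-p)/p$. This shows when the generating-function form of the bound in [1] is sharp in that range (Theorem 2).
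- *Serial-star topology:* For fixed $K$ and every $\rho$, the optimum is given by a finite-dimensional minimization over sensor gains (Theorem 3). For $K\ge2$, equal gains are optimal exactly up to an explicit value of $\rho$ (Proposition 1).

Like the main theorems of [1], our results concern the RIP with a prescribed scaling. They are not lower bounds for recovery by an arbitrary decoder.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. We write $a\sim b$ if $a/b\to1$. The symbol $c$ denotes a positive constant that may change from line to line. Constants may depend on the parameters that are held fixed.

## II. Star Topology

In a star, each sensor has its own link to the fusion center, which works with probability $p$. Thus $K=1$, and we write $m^*=R^*$. For $\omega\in(0,1)$, define
$$
f(\omega,\rho)=\min_{0<\tau\le1}\Big(\rho+\frac1\tau\Big)(1-\omega+\tau\omega)=
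\begin{cases}1+\rho,&\rho\le\frac{1-\omega}{\omega},\\[2pt]
\big(\sqrt\omega+\sqrt{(1-\omega)\rho}\,\big)^2,&\rho>\frac{1-\omega}{\omega}.\end{cases}\tag{3}
$$

**Theorem 1.** Under Assumption 1, the star satisfies $m^*\sim Lf(p,\rho)/p$. Equivalently,
$$
m^*\sim\frac{4}{p\delta^2}\times
\begin{cases}s\ell+\ln(1/\epsilon),&\rho\le\frac{1-p}{p},\\[2pt]
\Big(\sqrt{p\,s\ell}+\sqrt{(1-p)\ln(1/\epsilon)}\Big)^2,&\rho>\frac{1-p}{p}.\end{cases}\tag{4}
$$

*Proof.* See Appendix A. ∎

A typical Gaussian matrix, drawn once and then kept fixed, attains (4) asymptotically. The main work is to prove that no other matrix does better.

### A. Nature of the bound

The two cases in (4) come from the identity
$$
\sqrt{f(p,\rho)}=\max_{0\le\phi\le1}\Big\{\sqrt{p+\phi(1-p)}+\sqrt{\rho(1-\phi)(1-p)}\Big\}.\tag{5}
$$
The converse follows this formula. We reveal the erasures at a fraction $\phi$ of the sensors and choose a sparse vector whose conditional expected distortion is large. This gives the first term. We then bias the remaining erasures against that vector, at a probability cost of about $\epsilon$. This gives the second term.

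The difficulty is that one vector must serve both purposes. If its measurements all had modulus one, erasures would cause no distortion at all. We construct a vector that attains the first term while its measurements remain approximately Gaussian.

### B. Special cases

The following limits are taken after the limit in (2).

- *$p\to1$:* We have $f(p,\rho)\to1$. Reliability becomes free as the links become perfect, whereas (1) keeps its full $\ln(1/\epsilon)$ term.
- *$p\to0$:* The critical value $(1-p)/p$ diverges, so the additive law is optimal for any given $\rho$.
- *$\rho\to\infty$:* We have $f(p,\rho)\sim(1-p)\rho$. The additive law then overstates the cost by the factor $1/(1-p)$.

### C. Comparison with existing work

Under Assumption 1, the right side of (1) is asymptotic to $L(1+\rho)/(3Cp)$. The central limit theorem forces $C\le1/4$. Even at $C=1/4$, the bound (1) therefore exceeds the optimum by the factor
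$$
\frac43\cdot\frac{1+\rho}{f(p,\rho)}.
$$
This factor equals $4/3$ up to the critical value of $\rho$, and it tends to $4/(3(1-p))$ as $\rho\to\infty$. By Theorem 1, no choice of matrix gives a further first-order improvement.

## III. Tree Topology

In a tree, each branch has a relay. Its $K$ sensors reach the relay through separate links that work with probability $p$. The link from the relay to the fusion center works with probability $q$.

**Theorem 2.** Under Assumption 1, the following statements hold for the tree.

(i) If $K$ is fixed, then $R^*\sim Lf(pq,\rho)/(pqK)$.

(ii) If $pK\delta^2/4\to\kappa\in(0,\infty)$ and $\rho\le(1-p)/p$, then
$$
R^*\sim s\ell\,\min_{0<\tau\le1}\frac{\tau+\rho}{\Lambda(\tau)},\qquad
\Lambda(\tau)=-\ln\left(1-q+qe^{-\tau\kappa}\right).\tag{6}
$$

*Proof.* See Appendix A for (i) and Appendix B for (ii). ∎

### A. Nature of the bound

For fixed $K$, the tree needs as many sensors as a star with link probability $pq$. To first order, the dependence between sensors that share a relay neither adds a cost nor can be exploited by a design. In (ii), the number of relays has the same order as $\ln(1/\epsilon)$, so large deviations in the number of working relays also matter.

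### B. Comparison with existing work

The choice $\tau=1$ in (6) gives the asymptotic form of [1, Thm. 2], with $C=1/4$ and without the factor $4/3$. Since $\Lambda$ is concave, this choice is optimal exactly when
$$
\Lambda(1)\le(1+\rho)\Lambda'(1).
$$
The condition holds for small $\kappa$. In that case, the nonlinear dependence on $q$ and $K$ found in [1] is the true dependence for the best matrix.

As $\kappa\to\infty$, the minimum in (6) tends to $\rho/\ln\frac1{1-q}$. The number of relays then approaches $\ln(1/\epsilon)/\ln\frac1{1-q}$, which is what is needed to keep at least one relay working. The additional $s\ln(eN/s)$ term in the large-$K$ limit of [1] is therefore not necessary.

## IV. Serial-Star Topology

In a serial-star network, each branch is a chain of $K$ sensors, and each link works with probability $p$. We number the sensors outward from the fusion center. Let $\xi\in\{0,1\}^K$ indicate which sensors of a branch are observed. Its mean $\pi$ and covariance $\Sigma$ are
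$$
\pi_k=p^k,\qquad \Sigma_{kl}=p^{\max(k,l)}-p^{k+l}.
$$
Put $\bar\pi=\sum_k\pi_k$. A *gain vector* is a vector $g\in[0,\infty)^K$ with $\pi^{\mathsf T}g=\bar\pi$. Its entry $g_k$ is the mean square of the matrix entries at position $k$. Define
$$
v_0=\sum_k\pi_k^2g_k^2,\qquad v_1=\sum_k\pi_k(1-\pi_k)g_k^2,\qquad v_2=\tfrac12(g-\mathbf 1)^{\mathsf T}\Sigma(g-\mathbf 1),\tag{7}
$$
and, minimizing over gain vectors,
$$
\Phi=\min_g\ \min_{0<\tau\le1}\Big(\rho+\frac1\tau\Big)(\tau v_0+v_1+v_2).\tag{8}
$$

**Theorem 3.** Under Assumption 1 and for fixed $K$, the serial-star network satisfies
$$
R^*\sim L\Phi/\bar\pi^2.\tag{9}
$$
This is attained asymptotically by a typical matrix with independent $\mathcal N(0,g_k)$ entries at position $k$, where $g$ is a minimizer in (8).

*Proof.* See Appendix A. ∎

The next result says when unequal gains help.

**Proposition 1.** Let $\omega=\sum_k\pi_k^2/\bar\pi=p(1+p^K)/(1+p)$.

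(i) If $\rho\le(1-\omega)/\omega$, then $g=\mathbf 1$ is a minimizer in (8) and $\Phi=(1+\rho)\bar\pi$.

(ii) If $\rho>(1-\omega)/\omega$ and $K\ge2$, then $g=\mathbf 1$ is not a minimizer and $\Phi<\bar\pi f(\omega,\rho)<(1+\rho)\bar\pi$.

*Proof.* See Appendix C. ∎

The bound of [1, Thm. 3] is asymptotic to $L(1+\rho)/(3C\bar\pi)$. In case (i), it has the optimal dependence on every parameter, and only its constant can be improved. In case (ii), both the additive law and the use of equal gains are suboptimal.

## V. Numerical Comparison

The table gives the normalized star size $pm/L$. Its entries are evaluations of the asymptotic formulas, not simulations.

| | $\rho=0.1$ | $\rho=1$ | $\rho=9$ |
|---|---|---|---|
| Bound (1) with $C=1/4$, any $p$ | 1.47 | 2.67 | 13.33 |
| Optimum, $p=0.1$ | 1.1 | 2 | 10 |
| Optimum, $p=0.5$ | 1.1 | 2 | 8 |
| Optimum, $p=0.9$ | 1.1 | 1.6 | 3.6 |

The room for improvement is largest when the links are good and the required failure probability is very small.

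## VI. Conclusion

Under Assumption 1, we determined the smallest star, tree and serial-star networks with fixed branch size that preserve the RIP at a given reliability, over all measurement matrices. The additive law of [1] is optimal up to a critical reliability and strictly suboptimal beyond it.

Our proofs do not give the exact trade-off at fixed $\delta$, at sparsity below $\ell^{13}$, or for trees with $K$ of order $\delta^{-2}$ when $\rho>(1-p)/p$. We leave these cases for future work.

## Appendix A: Proof of Theorems 1, 2(i) and 3

We prove (9) for all three topologies with fixed $K$, taking $\pi$ and $\Sigma$ to be the mean and covariance of the branch pattern $\xi$. We use only two properties of this pattern:

- The values $\mathbf 0$ and $\mathbf 1$ have positive probability.
- The entries of $\Sigma$ are nonnegative. For the tree, the off-diagonal entries equal $p^2q(1-q)$.

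For the star and the tree, all the $\pi_k$ are equal. Then $\sum_kg_k^2\ge K$ and $v_2\ge0$, so $g=\mathbf 1$ is a minimizer and $\Phi=\bar\pi f(\pi_1,\rho)$. Thus (9) implies Theorems 1 and 2(i).

Let $\xi_r$ be the pattern of branch $r$, and let $A_r$ be its $K\times N$ block of $A$, with rows $a_{rk}$. Put $n=R\bar\pi=\mathbb E|\mathcal T|$ and $\psi(y)=(y_k^2-1)_{k\le K}$. Define
$$
D=\frac1n\sum_{i\in\mathcal T}(a_ia_i^{\mathsf T}-I),\qquad\text{so that}\qquad x^{\mathsf T}Dx=\frac1n\sum_r\xi_r^{\mathsf T}\psi(A_rx)\quad\text{if }\|x\|=1.\tag{10}
$$
For $\mathcal T\neq\emptyset$, failure means $\|D\|_{(s)}>\delta|\mathcal T|/n$. If $R$ has order $L$, Hoeffding's inequality gives
$$
\mathbb P\big\{\big||\mathcal T|/n-1\big|>\sqrt\delta\big\}\le2e^{-cR\delta}=o(\epsilon).\tag{11}
$$

### A. Toolbox

**Lemma 1.** Let $Y=Y_0+\sum_rY_r$, where $Y_0$ is a constant and the $Y_r$ are independent, centered, discrete real random variables whose atoms all have probability at least $c_0$. There is $c_1>0$, depending only on $c_0$, such that:

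(i) $\mathbb P\{Y\ge\mathbb EY\}\ge c_1$.

(ii) If $\mathbb P\{|Y|>\delta\}<c_1$, then $\mathbb EY^2\le2\delta^2$.

*Proof.* We have $Y_r^2\le\mathbb EY_r^2/c_0$. Expanding the fourth power gives $\mathbb EZ^4=O((\mathbb EZ^2)^2)$, both for $Z=Y-Y_0$ and for $Z=Y$. Statement (ii) follows from the Paley–Zygmund inequality for $Y^2$. For $Z=Y-Y_0$, Hölder's inequality gives $\mathbb E|Z|\ge c(\mathbb EZ^2)^{1/2}$. Also $\mathbb E|Z|=2\mathbb EZ_+\le2(\mathbb EZ^2\,\mathbb P\{Z>0\})^{1/2}$. These two bounds prove (i). ∎

The next lemma is the main tool of the converse. It gives a sparse vector $x$ with a large quadratic form, which is close to a vector $z$ with nearly Gaussian projections.

**Lemma 2.** Let $\ell\to\infty$ and $s\ge\ell^{13}$, and fix $\eta\in(0,1/2)$. Let $G$ and $S$ be symmetric $N\times N$ matrices with
$$
\|G\|_{(s)}=O(1),\qquad \|G\|_F\ge cN/\sqrt{s\ell},\qquad S\succeq0,\qquad \|S-I\|_{(s)}=o(1).
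$$
Then there are a set $\mathcal U$ of at least $s$ coordinates, a sign $\varsigma$, and random vectors $x,z$ supported in $\mathcal U$, such that $x$ is an $s$-sparse unit vector and:

(a) $\varsigma\,\mathbb E\,x^{\mathsf T}Gx\ge(2-4\eta-o(1))\sqrt{s\ell}\,\|G\|_F/N$.

(b) $\mathbb E\,(x-z)^{\mathsf T}S(x-z)=o(1)$.

(c) Uniformly in $h\in\mathbb R^{\mathcal U}$,
$$
\Big|\mathbb Ee^{\mathrm i\langle h,z\rangle}-e^{-\|h\|^2/(2|\mathcal U|)}\Big|\le o(1)+2\Big(\frac1{|\mathcal U|}\sum_{j:\,|h_j|>\ell}h_j^2\Big)^{1/2}.
$$

*Proof.* See Appendix D. ∎

Finally, take a $(1/\ell)$-net of the unit sphere on each support of size $s$. As in the proof of [3, Thm. 9.11], the union $\mathcal X$ of these nets satisfies, for every symmetric $M$,
$$
|\mathcal X|\le\binom Ns(1+2\ell)^s=e^{(1+o(1))s\ell},\qquad
\|M\|_{(s)}\le\frac{1}{1-2/\ell}\max_{x\in\mathcal X}|x^{\mathsf T}Mx|.\tag{12}
$$

### B. Achievability

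Let $(g,\tau)$ attain (8), and put $v=\tau v_0+v_1+v_2$. Fix $\eta>0$ and take $R\sim(1+\eta)L\Phi/\bar\pi^2$. Give the rows at position $k$ independent $\mathcal N(0,g_k)$ entries.

For a unit vector $x$, the vector $\psi=\psi(A_rx)$ satisfies
$$
\mathbb E\,\pi^{\mathsf T}\psi=0,\qquad \mathbb E(\pi^{\mathsf T}\psi)^2=2v_0,\qquad \mathbb E\,\psi^{\mathsf T}\Sigma\psi=2(v_1+v_2).
$$
It has exponential tails, so a Taylor expansion at $\lambda=0$ gives
$$
\mathbb E_A\Big(\mathbb E_\xi\, e^{\pm\lambda\xi^{\mathsf T}\psi}\Big)^\tau=1+\tau v\lambda^2+O(|\lambda|^3).
$$
Put $\delta'=(1-2/\ell)(1-\sqrt\delta)\delta$. Let $P(A)$ be the probability, over the erasures alone, that $|x^{\mathsf T}Dx|>\delta'$ for some $x\in\mathcal X$. Chernoff's bound and the inequality $(\sum_it_i)^\tau\le\sum_it_i^\tau$ give
$$
\mathbb E_AP(A)^\tau\le2|\mathcal X|\exp\left(-\tau\lambda n\delta'+R\tau v\lambda^2+O(R\lambda^3)\right).
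$$
Choose $\lambda=\bar\pi\delta/(2v)$. By Markov's inequality, with probability $1-o(1)$ over $A$,
$$
\frac{\ln P(A)}{s\ell}\le\frac1\tau-\frac{R\bar\pi^2}{Lv}+o(1)=\frac1\tau-(1+\eta)\Big(\rho+\frac1\tau\Big)+o(1).
$$
The limit is less than $-\rho$. By (11) and (12), such a matrix fails with probability $o(\epsilon)$. Since $\eta$ is arbitrary, this proves the upper bound in (9).

### C. Converse

Suppose that, along a subsequence, some matrix with $R\le(1-c)L\Phi/\bar\pi^2$ branches fails with probability at most $\epsilon$. We may stack copies of this network until $R$ lies between half of this bound and the bound itself. The normalized Gram matrix of the union is a convex combination of those of the copies. Hence stacking multiplies the failure probability by at most the number of copies, which is $O(N)=e^{o(s\ell)}$.

We may therefore assume that $R/L\to\beta$ with $0<\beta\bar\pi^2<\Phi$. By (11), after changing $\delta$ and $\ln(1/\epsilon)$ by factors $1+o(1)$, we have
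$$
\mathbb P\{\|D\|_{(s)}>\delta\}\le\epsilon.\tag{13}
$$
Lemma 1(ii) now gives
$$
\mathbb E(x^{\mathsf T}Dx)^2\le2\delta^2\quad\text{for every $s$-sparse unit vector }x.\tag{14}
$$
In particular, the matrix $S=I+\mathbb ED=n^{-1}\sum_{r,k}\pi_ka_{rk}a_{rk}^{\mathsf T}$ satisfies $\|S-I\|_{(s)}\le2\delta$.

**Step 1: Large entries carry little energy.** Let $M_{rj}=\|A_re_j\|^2$. Since $S_{jj}=1+O(\delta)$, we have $\sum_rM_{rj}=O(R)$. We claim that, uniformly in $j$ and $B\ge1$,
$$
\frac1R\sum_{r:\,M_{rj}>B}M_{rj}=O(B^{-1/2}+\delta).\tag{15}
$$
It suffices to consider $2K\le B\le\delta^{-2}$. There are $O(R/B)$ branches with $M_{rj}>B$. In each of them, move probability $t=c'\delta\sqrt B$ from the pattern $\mathbf 0$ to the pattern $\mathbf 1$, where $c'$ is a small constant. The new law $\mathbb Q$ has relative entropy
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=O(t^2R/B)=O(c'^2s\ell).
$$
For every event $\mathcal E$, we have $\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$. So for small $c'$, (13) and Lemma 1(ii) give $|\mathbb E_{\mathbb Q}D_{jj}|\le2\delta$. Therefore
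$$
\frac tn\sum_{r:\,M_{rj}>B}(M_{rj}-K)=\mathbb E_{\mathbb Q}D_{jj}-\mathbb ED_{jj}\le4\delta.
$$
Since $M_{rj}-K\ge M_{rj}/2$ in this sum, (15) follows.

**Step 2: Fixing the gains and splitting the branches.** Define the *profile* of column $j$ as the vector $(R^{-1}\sum_ra_{rk,j}^2)_{k\le K}$. The profiles are bounded, and their inner products with $\pi$ equal $\bar\pi+O(\delta)$.

By pigeonholing and passing to a subsequence, we can keep a set of columns whose profiles converge uniformly to one gain vector $g$. The fraction kept can be made to tend to zero as slowly as we wish. Hence (2) and (13) remain valid, and we again write $N$ for the number of columns. From now on, $v_0,v_1,v_2$ refer to this $g$.

Fix $\phi\in(0,1)$. There is a partition of the branches into $\mathcal R_1$ and $\mathcal R_2$ such that $|\mathcal R_1|\sim\phi R$ and, uniformly in $j$ and $k$,
$$
\frac1R\sum_{r\in\mathcal R_1}a_{rk,j}^2\to\phi g_k,\qquad \frac1R\sum_{r\in\mathcal R_2}a_{rk,j}^2\to(1-\phi)g_k.\tag{16}
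$$
To see this, assign the branches independently at random and truncate $a_{rk,j}^2$ at $1/\delta$. By (15), the truncation costs $O(\sqrt\delta)$. Hoeffding's inequality and a union bound then apply, because $R\delta^2$ has order $s\ell$ and $\ln N=o(s\ell)$.

**Step 3: Revealing the first group.** Let $\mathcal T_1$ denote the patterns in $\mathcal R_1$, and put $G=\mathbb E[D\mid\mathcal T_1]$. We claim that, with probability $1-o(1)$,
$$
\|G\|_{(s)}\le2\delta,\qquad \frac{\|G\|_F}{N}\ge(1-o(1))\frac{\sqrt{v_0+\phi v_1}}{\bar\pi\sqrt R}.\tag{17}
$$
The first bound follows from (13), Markov's inequality, and Lemma 1(ii) applied conditionally on $\mathcal T_1$.

For the second, put $w_{rk}=\xi_{rk}$ on $\mathcal R_1$ and $w_{rk}=\pi_k$ on $\mathcal R_2$. Then $G$ differs from $n^{-1}\sum w_{rk}a_{rk}a_{rk}^{\mathsf T}$ by a bounded multiple of $I$, whose Frobenius norm is $O(\sqrt N)=o(N/\sqrt R)$. The weights are nonnegative, so
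$$
\Big\|\sum_{r,k}w_{rk}a_{rk}a_{rk}^{\mathsf T}\Big\|_F^2\ge\sum_{r,k}w_{rk}^2\|a_{rk}\|^4.
$$
The truncation argument of Step 2 shows that, in probability,
$$
\frac1R\sum_{r\in\mathcal R_1}\xi_{rk}\to\phi\pi_k,\qquad \frac1{RN}\sum_{r\in\mathcal R_1}\xi_{rk}\|a_{rk}\|^2\to\phi\pi_kg_k.
$$
Apply the Cauchy–Schwarz inequality within each group and position. This gives
$$
\frac1{RN^2}\sum_{r,k}w_{rk}^2\|a_{rk}\|^4\ge\sum_k\big(\phi\pi_k+(1-\phi)\pi_k^2\big)g_k^2-o(1)=v_0+\phi v_1-o(1),
$$
which proves (17). We call $\mathcal T_1$ *good* if (17) holds.

**Step 4: Choosing a sparse vector.** Fix a small $\eta>0$ and a good $\mathcal T_1$. The estimates in this step hold along every sequence of good patterns, and hence uniformly over them. Apply Lemma 2 to $G/\delta$ and $S$. Let $A_{r,\mathcal U}$ consist of the columns of $A_r$ in $\mathcal U$, and put
$$
y_r=A_rx,\qquad \psi_r=\psi(y_r),\qquad \Gamma_{rr'}=A_{r,\mathcal U}A_{r',\mathcal U}^{\mathsf T}/|\mathcal U|.
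$$
Let $Y_r$ have law $\mathcal N(0,\Gamma_{rr})$. We first show that, for each bounded continuous $F$ and for $i=1,2$,
$$
\frac1R\sum_{r\in\mathcal R_i}\big(F(y_r)-\mathbb EF(Y_r)\big)\to0\quad\text{in probability}.\tag{18}
$$

Take $F(y)=e^{\mathrm i\langle t,y\rangle}$. Since $\sum_rA_r^{\mathsf T}A_r\preceq O(R)S$, Lemma 2(b) allows us to replace $y_r$ by $A_rz$. Apply Lemma 2(c) to $h=A_{r,\mathcal U}^{\mathsf T}t$ and to $h=(A_{r,\mathcal U}-A_{r',\mathcal U})^{\mathsf T}t$. By (15), its error terms average to $o(1)$ over $r$ and $r'$. Up to these errors, $F(A_rz)$ has mean $\mathbb EF(Y_r)$, and its covariance with $F(A_{r'}z)$ has modulus at most $|t^{\mathsf T}\Gamma_{rr'}t|$. Moreover,
$$
\frac1{R^2}\sum_{r,r'}\|\Gamma_{rr'}\|_F^2=O\big(\|S_{\mathcal U}\|_F^2/|\mathcal U|^2\big)=O(1/s),
$$
where $S_{\mathcal U}$ is the principal submatrix on $\mathcal U$. The last bound holds because any $s-1$ entries in a row of $S$ have squares summing to $O(1)$. Chebyshev's inequality proves (18) for this $F$. The average second moments of the $y_r$ and $Y_r$ are bounded, so approximation by trigonometric polynomials gives (18) in general.

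We apply (18) to $y_k^2$ and to $\psi(y)^{\mathsf T}\Sigma\psi(y)$, each multiplied by a compactly supported continuous cutoff that takes values in $[0,1]$ and equals one on a large ball. We use three facts.

- By (16), the average of $\operatorname{diag}\Gamma_{rr}$ over either group tends to $g$.
- By (15) and convexity, the branches with $\operatorname{tr}\Gamma_{rr}>B'$ contribute $O(B'^{-1/2}+\delta)R$ to $\sum_r\operatorname{tr}\Gamma_{rr}$. On the other branches, a large enough ball makes the effect of the cutoff on the Gaussian expectations uniformly small.
- If $Y$ has law $\mathcal N(0,\Gamma)$ and $d=\operatorname{diag}\Gamma$, then
$$
\mathbb E\,\psi(Y)^{\mathsf T}\Sigma\psi(Y)=2\sum_{k,l}\Sigma_{kl}\Gamma_{kl}^2+(d-\mathbf 1)^{\mathsf T}\Sigma(d-\mathbf 1)\ge2\big(v_1(d)+v_2(d)\big).
$$
Here we used $\Sigma_{kl}\ge0$. The right side is convex in $d$.

By Jensen's inequality, with probability $1-o(1)$ there are weights $\chi_r\in[0,1]$ such that
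$$
\sum_{r\in\mathcal R_2}\chi_r\,\psi_r^{\mathsf T}\Sigma\psi_r=2(1-\eta)(1-\phi)(v_1+v_2)R.\tag{19}
$$
These weights are the cutoff values, scaled down to give equality. They vanish unless $\|y_r\|$ is below a constant that depends on $\eta$.

The first two facts also show that the average of $y_{rk}^2$ over either group is at least $g_k-o(1)$ in probability. On the other hand, $R^{-1}\sum_{r,k}\pi_ky_{rk}^2=\bar\pi\,x^{\mathsf T}Sx\to\pi^{\mathsf T}g$. So each of these lower bounds is an asymptotic equality. In particular, with probability $1-o(1)$,
$$
\frac1R\sum_{r\in\mathcal R_1}\psi_r=\phi(g-\mathbf 1)+o(1).\tag{20}
$$
Since $|x^{\mathsf T}Gx|\le2\delta$, Lemma 2(a) and (17) give a single realization $x=x(\mathcal T_1)$ that satisfies (19), (20) and
$$
\varsigma\,x^{\mathsf T}Gx\ge(1-2\eta-o(1))\,\frac{\delta}{\bar\pi\sqrt\beta}\sqrt{v_0+\phi v_1}.\tag{21}
$$
One of the two signs occurs on a set $\mathcal G$ of good patterns with probability at least $1/3$. We fix this sign $\varsigma$.

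**Step 5: Biasing the erasures.** Put $v_*=(1-\phi)v_1+v_2$, which is positive. Define $\lambda>0$ by $\lambda^2Rv_*=(1-\eta)\ln(1/\epsilon)$, so that $\lambda$ has order $\delta$. Draw $\mathcal T_1$ from its true law, and generate new patterns $\xi_r'$ independently as follows. All densities are relative to the true law of $\xi$.

- For $r\in\mathcal R_1$, keep $\xi_r$ with probability $1-\lambda/c_2$. Otherwise, redraw it with density $1+\varsigma c_2(\xi-\pi)^{\mathsf T}(g-\mathbf 1)$. The constant $c_2>0$ is small enough to make this density positive.
- For $r\in\mathcal R_2$, use the density $1+\varsigma\lambda\chi_r(\xi-\pi)^{\mathsf T}\psi_r$ if $\mathcal T_1\in\mathcal G$, and the density $1$ otherwise.

Let $\mathbb Q$ be the law of this experiment, and let $D'$ be the matrix (10) for the new patterns.

Unconditionally, the patterns $\xi_r'$ with $r\in\mathcal R_1$ are independent with density $1+\varsigma\lambda(\xi-\pi)^{\mathsf T}(g-\mathbf 1)$. Let $W$ be the product of these densities and of the densities used on $\mathcal R_2$, evaluated at the new patterns. Integrating first over $\mathcal R_2$ and then over $\mathcal R_1$ gives
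$$
\mathbb P\{\|D\|_{(s)}>\delta\}=\mathbb E_{\mathbb Q}\big[W^{-1};\ \|D'\|_{(s)}>\delta\big].\tag{22}
$$
Under a density $1+X$ with $|X|=O(\lambda)$, the variable $\ln(1+X)$ has mean $(\frac12+o(1))\mathbb E_{\mathbb P}X^2$ and variance $O(\lambda^2)$. Apply Chebyshev's inequality to each group, conditioning on $\mathcal T_1$ for the second. By (19), with $\mathbb Q$-probability $1-o(1)$,
$$
\ln W\le(1+o(1))\lambda^2R\big(\phi v_2+(1-\phi)(v_1+v_2)\big)=(1-\eta+o(1))\ln(1/\epsilon).\tag{23}
$$

Now condition on $\mathcal T_1\in\mathcal G$. The mean of $x^{\mathsf T}D'x$ is
$$
x^{\mathsf T}Gx+\frac{\lambda}{c_2}x^{\mathsf T}(\mathbb ED-G)x+\frac{\varsigma\lambda}{n}\Big(\sum_{r\in\mathcal R_1}(g-\mathbf 1)^{\mathsf T}\Sigma\psi_r+\sum_{r\in\mathcal R_2}\chi_r\psi_r^{\mathsf T}\Sigma\psi_r\Big).
$$
The second term is $O(\delta^2)$. By (19)–(21), $\varsigma$ times this mean is at least
$$
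(1-2\eta-o(1))\,\frac{\delta}{\bar\pi\sqrt\beta}\Big(\sqrt{v_0+\phi v_1}+\sqrt{\rho v_*}\Big).\tag{24}
$$
Each pattern in $\mathcal R_1$ changes with probability $O(\lambda)$, and the squared range of $\xi^{\mathsf T}\psi_r$ is $O(\psi_r^{\mathsf T}\Sigma\psi_r)$. By (14), the contribution of $\mathcal R_1$ to $x^{\mathsf T}D'x$ therefore has variance $O(\lambda\delta^2)=o(\delta^2)$. By Lemma 1(i), $\varsigma$ times the contribution of $\mathcal R_2$ is at least its mean with probability bounded away from zero.

If (24) exceeded $(1+c)\delta$, we would have $\mathbb Q\{\|D'\|_{(s)}>\delta\}\ge c'>0$. Then (22) and (23) would give $\mathbb P\{\|D\|_{(s)}>\delta\}\ge\epsilon^{1-\eta+o(1)}$, contradicting (13). Letting $\eta\to0$ and using continuity in $\phi$, we obtain
$$
\beta\bar\pi^2\ge\Big(\sqrt{v_0+\phi v_1}+\sqrt{\rho\big((1-\phi)v_1+v_2\big)}\Big)^2\qquad\text{for all }\phi\in[0,1].\tag{25}
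$$

**Step 6: Choosing the split.** There are three cases.

- If $v_1+v_2\le\rho v_0$, take $\phi=0$. The right side of (25) equals the objective in (8) at $\tau=\sqrt{(v_1+v_2)/(\rho v_0)}$.
- If $v_2\ge\rho(v_0+v_1)$, take $\phi=1$. Since $v_0+v_1=\sum_k\pi_kg_k^2\ge\bar\pi$, the right side is at least $(1+\rho)^2\bar\pi$. This exceeds the objective at $g=\mathbf 1$, $\tau=1$.
- Otherwise, some $\phi\in(0,1)$ satisfies $(1-\phi)v_1+v_2=\rho(v_0+\phi v_1)$. The right side then equals $(1+\rho)(v_0+v_1+v_2)$, which is the objective at $\tau=1$.

In every case $\beta\bar\pi^2\ge\Phi$. This contradiction proves (9). ∎

## Appendix B: Proof of Theorem 2(ii)

For achievability, let $A$ be a standard Gaussian matrix. Given $\mathcal T$, the chi-square tail bound and (12) show that the failure probability is at most
$$
\min\Big\{1,\ \exp\big((1+o(1))s\ell-(1-o(1))|\mathcal T|\delta^2/4\big)\Big\}.
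$$
Use $\min\{1,t\}\le t^\tau$ and, as in [1], the generating function $\mathbb E\,t^{|\mathcal T|}=(1-q+q(1-p+pt)^K)^R$. The overall failure probability is at most $\exp((\tau+o(1))s\ell-(\Lambda(\tau)-o(1))R)$. This proves the upper bound in (6).

For the converse, suppose that failure probability at most $\epsilon$ is achieved with $R/(s\ell)\to\beta<\infty$. We have $\beta>0$, since all the relays fail with probability $(1-q)^R$. For $u\in[0,1]$, exactly $\lfloor uR\rfloor$ relays work with probability $\exp(-(\beta d(u\|q)+o(1))s\ell)$, where $d$ is the binary relative entropy.

Suppose that $\rho'=\rho-\beta d(u\|q)$ is positive. Then some set of $\lfloor uR\rfloor$ working relays has conditional failure probability at most $e^{-(\rho'+o(1))s\ell}$. Conditioned on this set, the network is a star with $\lfloor uR\rfloor K$ sensors. Since $\rho'\le(1-p)/p$, Theorem 1 gives $\beta u\kappa\ge1+\rho'$. Hence, for every $u\in[0,1]$,
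$$
\rho\le\beta d(u\|q)+\max_{0\le\tau\le1}\tau(\beta u\kappa-1).
$$
The function being maximized is linear in $\tau$, and the whole expression is convex in $u$ for each $\tau$. We may therefore minimize over $u$ and exchange the minimum with the maximum. Since $\min_u\{d(u\|q)+\tau\kappa u\}=\Lambda(\tau)$, we get $\rho\le\beta\Lambda(\tau)-\tau$ for some $\tau\in(0,1]$. This is the lower bound in (6). ∎

## Appendix C: Proof of Proposition 1

Write $\tau v_0+v_1=\sum_k\pi_k(1-\pi_k+\tau\pi_k)g_k^2$. Convexity of the reciprocal gives $(1-\pi_k+\tau\pi_k)^{-1}\le1-\pi_k+\pi_k/\tau$. By the Cauchy–Schwarz inequality,
$$
\tau v_0+v_1\ge\frac{(\pi^{\mathsf T}g)^2}{\sum_k\pi_k(1-\pi_k+\pi_k/\tau)}=\frac{\bar\pi}{1+\omega(1/\tau-1)}.
$$
If $(1+\rho)\omega\le1$, then $\rho+1/\tau\ge(1+\rho)(1+\omega(1/\tau-1))$. So the objective in (8) is at least $(1+\rho)\bar\pi$, which is its value at $g=\mathbf 1$, $\tau=1$. This proves (i).

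For (ii), the minimum over $\tau$ at $g=\mathbf 1$ equals $\bar\pi f(\omega,\rho)<(1+\rho)\bar\pi$, and it is attained at some $\tau<1$. At this point, the gradient of $\tau v_0+v_1+v_2$ with respect to $g$ has entries $2\pi_k(1-(1-\tau)\pi_k)$. The $\pi_k$ are distinct, so this gradient is not parallel to $\pi$. A small feasible change of $g$ therefore lowers the objective. ∎

## Appendix D: Proof of Lemma 2

### A. A sequential choice of coordinates

We choose $s$ signed coordinates one at a time. After each choice, we tilt the laws of the later coordinates using a matrix $H$. Condition (26) below keeps these laws from concentrating on too few coordinates.

**Lemma 3.** Let $\ell\to\infty$, $\ln(N/s)\sim\ell$ and $s\ge\ell^{13}$, and fix $\eta\in(0,1)$. Let $H$ be a symmetric $N\times N$ matrix with $\|H\|_{(s)}=O(1)$. Let $\alpha\in\mathbb R^s$ be a unit vector with $0\le\alpha_b=O(s^{-1/2})$. Let $|\theta|=O(s\ell)$, put $\theta_{bt}=\theta\alpha_b\alpha_t$, and suppose that
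$$
\frac{\|He_j\|^2}{N}\sum_{t<b}\theta_{bt}^2\le2(1-\eta)\ell\qquad\text{for all }j,b.\tag{26}
$$
Then there are random vectors $x,z\in\mathbb R^N$ such that $x$ is $s$-sparse, $\mathbb E\big|\|x\|^2-1\big|=o(1)$, and $z$ satisfies Lemma 2(c) with $\mathcal U=\{1,\dots,N\}$. Moreover, every symmetric $G$ with $\|G\|_{(s)}=O(1)$ satisfies
$$
\mathbb E\,x^{\mathsf T}Gx=\frac{\operatorname{tr}G}{N}+\theta\,\frac{\operatorname{tr}(GH)}{N^2}+\frac{\theta^2}{3}\frac{\operatorname{tr}(GH^2)}{N^3}+o(1),\tag{27}
$$
$$
\mathbb E\,(x-z)^{\mathsf T}G(x-z)=\frac{\theta^2}{3}\frac{\operatorname{tr}(GH^2)}{N^3}+o(1).\tag{28}
$$

*Proof.* Note that $\theta_{bt}=O(\ell)$.

**Step 1: Kernel bounds.** Let $\mu$ be the uniform law on $\Omega=\{\pm e_1,\dots,\pm e_N\}$. Call a law on $\Omega$ *spread* if each atom has mass at most $\ell^{-7}/s$. We regard a matrix $G$ as the kernel $G(u,v)=u^{\mathsf T}Gv$. Put $\zeta=\ell^{-6}$, and obtain $\hat G$ from $G$ by setting to zero all entries of modulus greater than $\zeta$.

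For spread laws $\nu,\nu'$ and every $u\in\Omega$, the following bounds hold. They also hold for $H$.

- (K1) $G(u,\cdot)$ and $\hat G(u,\cdot)$ have norm $O(s^{-1/2})$ in $L^2(\nu)$.
- (K2) $(G-\hat G)(u,\cdot)$ has norm $O(\ell^{-1}s^{-1})$ in $L^1(\nu)$ and $O(\ell^{-7/2}s^{-1/2})$ in $L^2(\nu)$.
- (K3) The integral operators $G$ and $\hat G$ from $L^2(\nu')$ to $L^2(\nu)$ have norm $O(1/s)$.

Indeed, any $s-1$ entries in a row of $G$ have squares summing to $O(1)$. All entries after the largest $s-1$ are therefore $O(s^{-1/2})=o(\zeta)$. So each row of $G-\hat G$ has Euclidean norm $O(1)$ and absolute sum $O(1/\zeta)$. This gives (K1) and (K2).

For (K3), let $\|F\|_{L^2(\nu)}\le1$. The vector $w=\int F(u)\,u\,\nu(du)$ has $\|w\|_1\le1$ and $\|w\|=O(s^{-1/2})$. Sort its entries by modulus and cut them into blocks of length $\lfloor s/2\rfloor$. The norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt{\lfloor s/2\rfloor}=O(s^{-1/2})$. Decompose a test function in $L^2(\nu')$ in the same way, and bound each pair of blocks using $\|G\|_{(s)}$. This proves (K3) for $G$. Schur's test and (K2) then prove it for $\hat G$.

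**Step 2: The process.** Set $\nu_b^1=\mu$ for $b=1,\dots,s$. At time $t=1,\dots,s$, draw $V_t$ from $\nu_t^t$. Then update each $\nu_b^t$ with $b>t$ as follows.

Call $v$ *active* if $\nu_b^t(v)\le\ell^{-7}/(2s)$. Let $\Pi_{bt}$ be the orthogonal projection in $L^2(\nu_b^t)$ onto the mean-zero functions supported on the active atoms. Let $\Pi_t$ be the projection onto the mean-zero functions in $L^2(\nu_t^t)$. Let $J_{bt}$ be the kernel of $\Pi_{bt}\hat H\Pi_t$, and set
$$
\nu_b^{t+1}(v)=\nu_b^t(v)\big(1+\theta_{bt}J_{bt}(v,V_t)\big).
$$
Since $|J_{bt}|\le4\zeta$, each factor is $1+O(\ell^{-5})$. The total mass is preserved, and inactive atoms never change. Hence all the $\nu_b^t$ are spread probability laws.

The kernel $J_{bt}$ satisfies the bounds (K1) and (K3) for the laws $\nu_b^t$ and $\nu_t^t$. Each centering is a rank-one correction, so
$$
J_{bt}(v,u)=1_{\{v\text{ active}\}}\hat H(v,u)+E_{bt}(v,u),\tag{29}
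$$
where $E_{bt}$ has rank at most two and operator norm $O(1/s)$.

The projection $\Pi_t$ makes $\nu_b^t$ a martingale in $t$. Thus $\nu_b^t$ is the conditional law of $V_b$ given $V_{<t}=(V_1,\dots,V_{t-1})$, and $V_b$ has law $\mu$. By Bayes' rule, given $V_{<t}$ and $V_b=v$, the variable $V_t$ has density
$$
1+\theta_{bt}J_{bt}(v,\cdot)\quad\text{with respect to }\nu_t^t.\tag{30}
$$
Define
$$
x=\sum_b\alpha_bV_b,\qquad \bar V_b=\mathbb E[V_b\mid V_{<b}],\qquad z=\sum_b\alpha_b(V_b-\bar V_b).
$$
For $a\ne b$, we have $\mathbb P\{V_a=\pm V_b\}\le2\ell^{-7}/s$. Since $(\sum_b\alpha_b)^2\le s$, it follows that $\mathbb E\big|\|x\|^2-1\big|\le2\ell^{-7}$.

**Step 3: Pair averages change little.** Let $F(v,u)=\hat G(v,u)\hat H(v,u)$, where $G=H$ is allowed. We claim that, for $a<b$,
$$
\mathbb E\Big|\int F(V_b,\cdot)\,d(\nu_a^a-\mu)\Big|=O(\ell^{-4}s^{-1}).\tag{31}
$$
Condition on $V_b=v$. At time $t<a$, the integral $\int F(v,\cdot)\,d\nu_a^t$ changes by
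$$
\theta_{at}\int F(v,u)J_{at}(u,V_t)\,\nu_a^t(du).
$$
Under $\nu_t^t$, this increment has mean zero. Its $L^2$ norm is $O(\ell\zeta s^{-3/2})$ by (K1) and (K3). Under the density (30), its mean is therefore $O(\ell^2\zeta s^{-2})$ by the Cauchy–Schwarz inequality, and its second moment at most doubles. Summing over $t$, the drift is $O(\ell^2\zeta/s)$ and the martingale part has $L^2$ norm $O(\ell\zeta/s)$. This proves (31).

**Step 4: Little mass becomes inactive.** We claim that, for $t\le b$,
$$
\mathbb E\,\nu_b^t(\text{inactive atoms})=O(\ell^{-3}).\tag{32}
$$
Put $X_t=\theta_{bt}J_{bt}(V_b,V_t)$. The left side of (32) is at most the probability that
$$
\prod_{t<b}(1+X_t)=2N\nu_b^b(V_b)>N\ell^{-7}/s=e^{(1+o(1))\ell}.\tag{33}
$$
Let $q_t=\theta_{bt}^2\int J_{bt}(V_b,\cdot)^2\,d\nu_t^t$. By (29), $\mathbb E\int E_{bt}(V_b,\cdot)^2\,d\nu_t^t=O(s^{-2})$. Together with (K1), (26) and (31) for $G=H$, this gives $\sum_{t<b}q_t\le2(1-\eta)\ell+Z$, where $Z\ge0$ and
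$$
\mathbb EZ=O\big(s\ell^2(\ell^{-4}s^{-1}+s^{-3/2})\big)=O(\ell^{-2}).
$$
Put $\gamma=\eta/2$. By Markov's inequality, $\sum_{t<b}q_t\le2(1-\gamma)\ell$ except with probability $O(\ell^{-3})$.

By (30) and a Taylor expansion,
$$
\mathbb E\big[(1+X_t)^\gamma\mid V_{<t},V_b\big]=\int\big(1+\theta_{bt}J_{bt}(V_b,\cdot)\big)^{1+\gamma}d\nu_t^t\le e^{\gamma'q_t},
$$
where $\gamma'=(1+o(1))\gamma(1+\gamma)/2$ is deterministic. Thus $\prod_{t<b}(1+X_t)^\gamma e^{-\gamma'q_t}$ has expectation at most one. If (33) holds and $\sum_{t<b}q_t\le2(1-\gamma)\ell$, this product is at least $e^{(\gamma^3-o(1))\ell}$. Another use of Markov's inequality proves (32).

**Step 5: Triangle averages change little.** For $t\le k<a<b$, put
$$
\Delta_t=\iiint\hat G(u,v)\hat H(u,w)\hat H(v,w)\,\nu_a^t(du)\,\nu_b^t(dv)\,\nu_k^t(dw).
$$
For $t<k$, expand $\mathbb E[\Delta_{t+1}-\Delta_t\mid V_{<t}]$ in the three update factors. The terms with one kernel $J$ vanish.

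A term with two kernels $J$ is $O(\ell^2)$ times the integral of a pointwise product of three kernels. One of these is bounded by $\zeta$. The other two are compositions, such as $\hat H\hat H^*$ and $J_{at}J_{bt}^*$. By (K1) and (K3), each composition has Hilbert–Schmidt norm $O(s^{-3/2})$. Such a term is therefore $O(\ell^2\zeta s^{-3})$.

In the term with three kernels $J$, fix $w$ and $V_t=y$. Bound $|J_{kt}(w,y)|$ by $4\zeta$ and apply (K3) to $\hat G$. The term is at most $O(\ell^3\zeta/s)$ times the average, over independent $w$ and $y$, of
$$
\|\hat H(\cdot,w)J_{at}(\cdot,y)\|_{L^2(\nu_a^t)}\ \|\hat H(\cdot,w)J_{bt}(\cdot,y)\|_{L^2(\nu_b^t)}.
$$
By (K1), the square of each norm has average $O(s^{-2})$. So this term is $O(\ell^3\zeta s^{-3})$.

Sum over $t<k$, and use (K1)–(K3) to remove the hats in $\Delta_1$. We obtain
$$
\mathbb E\Delta_k=\operatorname{tr}(GH^2)/N^3+O(\ell^{-3}s^{-2}).\tag{34}
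$$

**Step 6: The quadratic forms.** For $a<b$, put $Q_{ab}=\mathbb E\iint\hat G\,d\nu_a^a\,d\nu_b^a$. Sign symmetry gives $\iint\hat G\,d\mu\,d\mu=0$. The update rule therefore yields the exact identities
$$
\mathbb E\hat G(V_a,V_b)=Q_{ab}+\theta_{ba}\,\mathbb E\iint\hat G(v,u)J_{ba}(v,u)\,\nu_b^a(dv)\,\nu_a^a(du),
$$
$$
Q_{ab}=\sum_{k<a}\theta_{ak}\theta_{bk}\,\mathbb E\iiint\hat G(u,v)J_{ak}(u,w)J_{bk}(v,w)\,\nu_a^k(du)\,\nu_b^k(dv)\,\nu_k^k(dw).
$$
Replace each $J$ by $\hat H$ using (29). The rank-two corrections change the double and triple integrals by $O(s^{-2})$ and $O(s^{-3})$, respectively. With one variable fixed, these integrals are $O(s^{-1})$ and $O(s^{-2})$ by (K1) and (K3). So by (32), removing the activity indicators changes their expectations by $O(\ell^{-3}s^{-1})$ and $O(\ell^{-3}s^{-2})$.

By (31), (34) and (K2), the two expected integrals thus equal
$$
\operatorname{tr}(GH)/N^2+O(\ell^{-3}s^{-1})\qquad\text{and}\qquad\operatorname{tr}(GH^2)/N^3+O(\ell^{-3}s^{-2}).
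$$
Their total weights in $\mathbb E\,x^{\mathsf T}Gx$ are
$$
2\sum_{a<b}\alpha_a\alpha_b\theta_{ba}=\theta\big(1+O(1/s)\big),\qquad
2\sum_{k<a<b}\alpha_a\alpha_b\theta_{ak}\theta_{bk}=\theta^2\big(\tfrac13+O(1/s)\big).
$$
Since $\theta=O(s\ell)$, the errors add up to $O(1/\ell)$. By (K2), replacing $\hat G$ by $G$ in all the terms with $a\ne b$ costs another $O(1/\ell)$. The terms with $a=b$ sum to $\operatorname{tr}G/N$. This proves (27).

For (28), note that $x-z=\sum_b\alpha_b\bar V_b$. For $a<b$, the martingale property and (K2) give $\mathbb E\,\bar V_a^{\mathsf T}G\bar V_b=Q_{ab}+O(\ell^{-1}s^{-1})$. For $a=b$, this quantity is $O(1/s)$ by (K3). The same summation proves (28).

**Step 7: The characteristic function.** For any function $F$ on $\Omega$, orthogonality of martingale increments and (K3) give
$$
\mathbb E\Big(\int F\,d(\nu_b^b-\mu)\Big)^2=O\big(\ell^2\|F\|_\infty^2/s\big).
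$$
Let $\|h\|_\infty\le\ell$, and apply this to $F=\langle h,\cdot\rangle$ and $F=\langle h,\cdot\rangle^2$. It shows that $\operatorname{Var}(\langle h,V_b\rangle\mid V_{<b})$ differs from $\|h\|^2/N$ by $O(\ell^3s^{-1/2})$ in $L^1$.

Let $z_b$ be the $b$th partial sum of $z$. The increments of $\langle h,z_b\rangle$ are conditionally centered and bounded by $2\alpha_b\ell$. A Taylor expansion gives
$$
\mathbb Ee^{\mathrm i\langle h,z_b\rangle}=e^{-\alpha_b^2\|h\|^2/(2N)}\,\mathbb Ee^{\mathrm i\langle h,z_{b-1}\rangle}+O(\alpha_b^2\ell^3s^{-1/2}).
$$
Iterating proves Lemma 2(c) for such $h$.

For general $h$, split off the part $h'$ whose entries exceed $\ell$ in modulus. Since each $V_b$ has law $\mu$, we have $\mathbb E\langle h',z\rangle^2\le\|h'\|^2/N$. The functions $e^{\mathrm it}$ and $e^{-t^2/2}$ are 1-Lipschitz, so the additional error is at most $2\|h'\|/\sqrt N$. ∎

### B. Proof of Lemma 2

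We pass to a principal submatrix whose rows have nearly equal norms, and apply Lemma 3 there.

For $|\mathcal U|\ge s$, put $\sigma(\mathcal U)=\|G_{\mathcal U}\|_F/|\mathcal U|$. The row bound in Step 1 above gives $\sigma(\mathcal U)^2=O(1/s)$. Let $\gamma=\ell^{-1/2}$, and choose $\mathcal U$ to maximize $|\mathcal U|^\gamma\sigma(\mathcal U)^2$. Write $N'=|\mathcal U|$ and $\sigma=\sigma(\mathcal U)$. Comparison with the full index set gives
$$
\sigma\ge\|G\|_F/N,\qquad (N/N')^\gamma=O(\ell).
$$
Hence $\ln(N'/s)\sim\ell$, and in particular $N'>s$.

Let $d_j$ be the squared norm of row $j$ of $G_{\mathcal U}$. The average of the $d_j$ is $N'\sigma^2$. Deleting $j$ lowers $\|G_{\mathcal U}\|_F^2$ by at most $2d_j$, so maximality gives
$$
2d_j\ge N'^2\sigma^2\big(1-(1-1/N')^{2-\gamma}\big)=(2-o(1))N'\sigma^2.
$$
Every $d_j$ is thus at least $1-o(1)$ times the average. Consequently, the rows with $d_j>(1+\eta)N'\sigma^2$ carry an $o(1)$ fraction of $\sum_jd_j$. Let $H$ be $G_{\mathcal U}$ with these rows and the corresponding columns set to zero. Then
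$$
\|H\|_{(s)}=O(1),\qquad \|He_j\|^2/N'\le(1+\eta)\sigma^2,\qquad \operatorname{tr}(G_{\mathcal U}H)/N'^2=(1-o(1))\sigma^2.
$$

For $0\le b\le s$, define $u_b\in[0,1]$ by $u_b^2+\eta u_b=(1+\eta)b/s$, and put $\alpha_b=\sqrt{u_b-u_{b-1}}$. Then $\|\alpha\|=1$, $\alpha_b^2=O(1/s)$, and
$$
\alpha_b^2\sum_{t<b}\alpha_t^2\le\frac{u_b^2-u_{b-1}^2}{2}\le\frac{1+\eta}{2s}.
$$
So the hypotheses of Lemma 3 hold in dimension $N'$ for both of the values
$$
\theta=\pm\frac{2\sqrt{(1-\eta)s\ell}}{(1+\eta)\sigma}.
$$

The first and third terms of (27) do not depend on the sign of $\theta$. For one of the two signs, which we call $\varsigma$, we therefore have
$$
\varsigma\,\mathbb E\,x^{\mathsf T}Gx\ge(1-o(1))|\theta|\sigma^2-o(1)\ge(2-4\eta-o(1))\,\sigma\sqrt{s\ell}.
$$
This is (a).

Next, apply (27) to $S_{\mathcal U}$. For both signs, its left side and its first term equal $1+o(1)$. Adding the two identities shows that the third term is $o(1)$. Now (28) gives (b). Statement (c) is part of Lemma 3.

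Finally, replace $x$ by $x/\|x\|$, or by a coordinate vector in $\mathcal U$ if $x=0$. Since $x$ is $s$-sparse and $\mathbb E\big|\|x\|^2-1\big|=o(1)$, statements (a) and (b) remain valid. ∎

## References

[1] G. Joseph and P. K. Varshney, "Measurement bounds for compressed sensing in sensor networks with missing data," arXiv:2004.02321, 2020.

[2] Z. Charbiwala *et al.*, "Compressive oversampling for robust data transmission in sensor networks," in *Proc. IEEE INFOCOM*, 2010.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] S. Sarvotham and R. G. Baraniuk, "Deterministic bounds for restricted isometry of compressed sensing matrices," arXiv:1103.3316, 2011.

[5] G. Li, X. Xu, and Y. Gu, "Lower bound for RIP constants and concentration of sum of top order statistics," arXiv:1907.06054, 2019.

[6] T. T. Cai, T. Jiang, and X. Li, "Asymptotic analysis for extreme eigenvalues of principal minors of random matrices," *Ann. Appl. Probab.*, 2021.

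[7] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154, 2026.

[8] M. Haikin, R. Zamir, and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548, 2018.

[9] Y. Wang, "Random matrices and erasure robust frames," arXiv:1403.5969, 2014.

[10] B. Han and Z. Xu, "Robustness properties of dimensionality reduction with Gaussian random matrices," *Sci. China Math.*, 2017.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

[12] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, 1967.

[13] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. IEEE FOCS*, 2022.

[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

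[15] P. Erdős and M. Simonovits, "Some extremal problems in graph theory," in *Combinatorial Theory and Its Applications I*. North-Holland, 1970.
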